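# Temperature Alone Programs Langevin-Type Neural Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Langevin-type Neural SDE has a drift that does not depend on time and a noise level that depends on nothing else. We ask what such a model can express when its drift is frozen and only the scalar noise level is chosen. We prove that, for a Baire-generic Lipschitz potential, this single control approximates the path law of every Neural SDE of the same dimension. The approximation is uniform on compact sets of inputs, and the noise may be arbitrarily weak. In dimension at least two, it approximates every continuous process, Markov or not, whose law depends continuously on its starting point. In dimension one, the attainable input–output kernels are exactly the totally nonnegative ones. Roughness and reheating are both necessary: no $C^1$ potential is universal, and no potential is universal under monotone cooling. At any fixed accuracy, however, one dissipative tanh drift serves an entire compact family of targets.

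## 1 Introduction

Neural stochastic differential equations (Neural SDEs) parameterize the drift and diffusion of a latent process by neural networks. Their expressive power is usually explained by the freedom to fit these coefficients to the target (Tzen & Raginsky, 2019; Kwossek et al., 2025).

To obtain stable models, Oh, Lim and Kim (2024) restrict that freedom. Their Langevin-type SDE (Neural LSDE) is

$$dz(t)=\gamma(z(t))\,dt+\sigma(t)\,dW(t),$$

motivated by the case in which $\gamma$ is a gradient. Time enters only through the network $\sigma$, which plays the role of a temperature. This network matters in their ablation study: replacing it by an affine function lowers the average accuracy of their implementation from 0.694 to 0.639.

How much can $\sigma$ do by itself? It seems to be a very weak control. It is one number at each time, it does not see the state, and the noise that it injects is centered and isotropic. We show that it can nevertheless replace both coefficient networks of a general Neural SDE.

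The contributions are as follows. Firstly, we identify the obstructions caused by smoothness and by monotone cooling. Secondly, we show that a generic Lipschitz potential contains, at small scales, a ratchet for every vector field, and that a temperature schedule can select any of them. Thirdly, we determine the path laws and the input–output kernels that such a potential generates. Lastly, we transfer the result to finite networks that satisfy the assumptions of Oh et al.

## 2 Related Work & Preliminaries

**Notations.** Let $\mathcal X=C([0,1],\mathbb R^d)$, with the supremum norm. On $\mathcal X$ or $\mathbb R^d$, let $\mathcal W$ be the Wasserstein distance with cost $1\wedge\|\cdot\|$, which metrizes weak convergence. We write $H_v$ for convolution with the centered Gaussian density $g_v$ of covariance $vI$, and $|B_1|$ for the volume of the unit ball.

A *path law* is a weakly continuous family $Q=(Q_x)_{x\in\mathbb R^d}$ of probability measures on $\mathcal X$ such that $Q_x$-almost every path starts at $x$. The set $\mathcal Q$ of path laws is a separable metrizable space under the distances

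$$D_R(Q,Q')=\sup_{|x|\le R}\mathcal W(Q_x,Q'_x),\qquad R>0.$$

Thus $Q^n\to Q$ if and only if $Q^n_{x_n}\Rightarrow Q_x$ whenever $x_n\to x$. A *kernel* is a weakly continuous family $K(x,\cdot)$ of probability measures on $\mathbb R^d$. Kernels converge in the same sense.

Let $\mathcal N\subset\mathcal Q$ consist of the laws of

$$dX=f(t,X)\,dt+g(t,X)\,dW,$$

where $f$ and $g$ are continuous, and Lipschitz in $x$ uniformly in $t$. The matrix $g$ may be degenerate. For a vector field $b\in C_c^\infty$, the *flow* $F^b\in\mathcal N$ is the law of $\dot X=b(X)$.

### 2.1 Earlier work

**Expressivity of Neural SDEs.** Tzen & Raginsky (2019) and Elamvazhuthi et al. (2023) reach a target distribution by choosing a time-dependent drift. Kwossek et al. (2025) approximate SDEs by approximating their coefficients. Veeravalli & Raginsky (2022) relate function representation by Neural SDEs to controllability. Here the drift is static and is fixed before the target is known.

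**Control with fixed vector fields.** The closest universality results are deterministic. Cuchiero et al. (2020) interpolate arbitrary finite data sets using five fixed vector fields with scalar controls. Agrachev & Sarychev (2022) approximate maps by controlling ensembles of points. These controls multiply vector fields and may change sign. We have one positive control, which multiplies the Laplacian, and we obtain whole path laws.

**Ratchets.** Oscillating the temperature in an asymmetric periodic potential produces a current. This is the temperature ratchet of Reimann et al. (1996), a relative of the flashing ratchet of Ajdari & Prost (1992). See Reimann (2002) for a survey, including current reversals, and Kinderlehrer & Kowalczyk (2002) for rigorous analysis. We borrow this mechanism. What is new, to our knowledge, is that one potential can carry all vector fields at once, each selectable by the temperature. The roughness of generic Lipschitz functions is familiar from Borwein & Wang (2000).

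**Total positivity.** A kernel on $\mathbb R$ is *totally nonnegative* if

$$\det[K(x_i,I_j)]_{i,j\le n}\ge0$$

for all $n$, all points $x_1<\dots<x_n$ and all intervals $I_1<\dots<I_n$. Transition kernels of one-dimensional diffusions have this property (Karlin & McGregor, 1959). A converse for finite birth–death chains rests on Whitney (1952) and Loewner (1955); see Frydman & Singer (1979). We use that argument in Theorem 3.3.

### 2.2 Langevin-type SDEs with a frozen drift

Let $\mathcal U$ be the set of 1-Lipschitz functions $U:\mathbb R^d\to\mathbb R$ with $U(0)=0$. Under locally uniform convergence it is a compact metric space, so Baire's theorem applies.

Fix a noise ceiling $\bar\sigma>0$. A *schedule of depth* $T$ is a right-continuous step function $\sigma:[0,T]\to(0,\bar\sigma]$. We consider

$$dz(t)=-\nabla U(z(t))\,dt+\sigma(t)\,dW(t),\qquad z(0)=x. \tag{1}$$

The gradient exists almost everywhere and is bounded, so (1) has a weak solution, unique in law, by Girsanov's theorem. There are no extra coordinates, no encoder or decoder, and no controlled path. Let $Q^{U,\sigma}_x$ be the law of $(z(Tt))_{0\le t\le1}$. By Lemma A.1 below, $Q^{U,\sigma}\in\mathcal Q$.

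**Definition 2.1.** The *reachable set* $\mathcal R(U)$ consists of those $Q\in\mathcal Q$ for which there are schedules $\sigma_T$, one for each depth $T$, with $Q^{U,\sigma_T}\to Q$ as $T\to\infty$.

A diagonal argument shows that $\mathcal R(U)$ is closed.

### 2.3 Limitations of smooth drifts and of annealing

**Proposition 2.2.**

(i) *If $U\in\mathcal U$ is $C^1$ on some nonempty open set, then some flow $F^b$ lies outside $\mathcal R(U)$.*

(ii) *Replace $-\nabla U$ in (1) by any $L$-Lipschitz drift $\gamma$, and let $e$ be a unit vector. Suppose that one schedule of depth $T$ keeps $z(Tt)$ within $\varepsilon$ of $te$ when started at $0$. Suppose that another keeps it within $\varepsilon$ of $(1-t)e$ when started at $e$. If each succeeds with probability greater than $1/2$, then $\varepsilon\ge1/(1+LT)$.*

(iii) *Let $U\in\mathcal U$. If $Q^{U,\sigma_T}\to Q$ as $T\to\infty$ and every $\sigma_T$ is nonincreasing, then $U(\omega(1))\le U(x)$ for every $x$ and $Q_x$-almost every $\omega$.*

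The proof is in Appendix B. By (iii), a potential that generates all flows through annealing must be constant, and (i) excludes constants. Universality therefore requires a potential that is $C^1$ on no open set and schedules that reheat.

## 3 Methodology

### 3.1 The proposed landscapes

Our landscapes are lower envelopes of cones,

$$U(y)=\min_{q\in\Lambda}\{w_q+|y-q|\}.$$

At low temperature, a particle slides to the apex of its cone and stays there. Most cones are so small that they simply hold the particle in place, even on a macroscopic slope.

At each point of a lattice of mesh $h$, we put one deeper cone. Its basin is an ellipsoid with the apex at a focus. The offset between the center and the focus produces a mean displacement of order $h$, in a direction that we can prescribe. A hot phase of variance of order $h^{3/2}$ then spreads the particle over many lattice cells. After order $1/h$ cycles, the displacements add up to order one while the total variance vanishes.

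**Proposition 3.1.** *Let $U_0\in\mathcal U$ have Lipschitz constant $\kappa<1$. Let $b\in C_c^\infty$ and $S>0$. There are potentials $U_N\to U_0$ in $\mathcal U$ and schedules $\sigma_N$ of depth at least $S$ such that $Q^{U_N,\sigma_N}\to F^b$.*

The proof is in Appendix C. No relation between $b$ and $U_0$ is assumed, so the flow may rotate or climb.

### 3.2 Universality of a generic potential

**Theorem 3.2 (Path laws).** *For every $d\ge1$ there is a dense $G_\delta$ set $\mathcal G\subset\mathcal U$ with the following properties, for every $U\in\mathcal G$ and every $\bar\sigma>0$.*

(i) *$\mathcal R(U)=\overline{\mathcal N}$.*

(ii) *If $d\ge2$, then $\mathcal R(U)=\mathcal Q$.*

Part (i) says that freezing the drift costs nothing in the limit. Time-dependent drifts, rotations, and state-dependent or anisotropic noise can all be encoded in $\sigma$. Part (ii) includes targets that are not Markov, such as $x$ plus a fractional Brownian motion. By Proposition 2.2(i), Lipschitz regularity of $U$ cannot be improved to $C^1$.

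### 3.3 Input–output kernels

A classifier sees only the terminal state. We call a kernel $K$ *attainable* if there are schedules $\sigma_T$ for which the kernels $x\mapsto\mathrm{Law}(z(T))$ converge to $K$ as $T\to\infty$.

**Theorem 3.3 (Kernels).** *Let $U\in\mathcal G$. If $d\ge2$, every kernel is attainable. If $d=1$, a kernel is attainable if and only if it is totally nonnegative.*

Constant kernels are totally nonnegative. Hence, in every dimension, the Fokker–Planck equation

$$\partial_t\rho=\nabla\cdot(\rho\nabla U)+\tfrac12\sigma(t)^2\Delta\rho$$

can be steered by $\sigma$ alone from any probability measure into any weak neighborhood of any other.

### 3.4 Incorporating neural networks

The drifts in Theorem 3.2 are necessarily discontinuous. At a fixed accuracy, they can be replaced by ordinary networks.

**Corollary 3.4.** *Let $\mathcal K\subset\overline{\mathcal N}$ be compact, and let $R,\varepsilon,\bar\sigma>0$. There are a depth $T$ and one gradient drift*

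$$\gamma(z)=-mz-\sum_{i=1}^n a_iw_i\tanh(w_i\cdot z+c_i),\qquad m>0,$$

*with the following property. For every $Q\in\mathcal K$, there is a one-hidden-layer tanh network $\sigma:[0,T]\to(0,\bar\sigma)$ such that the time-rescaled law $Q'$ of $dz=\gamma(z)\,dt+\sigma(t)\,dW$ satisfies $D_R(Q',Q)<\varepsilon$.*

This drift is Lipschitz, grows at most linearly and is dissipative, as Oh et al. require. One example of $\mathcal K$ is the family of all SDE laws whose coefficients are bounded by $L$ and $L$-Lipschitz in $(t,x)$.

The proofs of Theorems 3.2 and 3.3 and of Corollary 3.4 are in Appendix D.

## 4 Conclusion

In a generic Lipschitz landscape, the temperature schedule of a Langevin-type SDE is as expressive as the two coefficient networks of an unrestricted Neural SDE. The only constraint on the output kernel is total nonnegativity, and it is present only in dimension one.

These results concern representation. Our schedules oscillate rapidly, and we do not claim that training finds them. We also do not match the lower bound of Proposition 2.2(ii) with an upper bound. Finally, genericity is meant in the topological sense. It would be interesting to know whether a natural random landscape, such as a Brownian potential, can be controlled in the same way.

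## A Background on SDEs with Bounded Drift

We use two standard facts.

**(G)** Let $dz=\beta(t)\,dt+\sigma(t)\,dW$, with $\beta$ adapted and $|\beta|\le1$. By Girsanov's theorem, $z(t)$ has a density for $t>0$. By Pinsker's inequality, its path law on $[0,t]$ is within

$$\frac12\Big(\int_0^t\sigma(s)^{-2}ds\Big)^{1/2}$$

of the driftless law in total variation.

**(C)** Suppose that $Q^{n,j}\to Q^j$ for $j=1,\dots,m$ and that $x_n\to x$. Starting from $x_n$, run $Q^{n,1},\dots,Q^{n,m}$ in succession, each from the endpoint of its predecessor. Then the joint law of the $m$ segments converges to the corresponding law for $Q^1,\dots,Q^m$ started at $x$. To see this, integrate a bounded Lipschitz test function over the last segment. The resulting functions converge along convergent sequences of the earlier segments, so induction applies.

The next lemma is a known type of stability result (Stroock & Varadhan, 1979, Section 11.3). We include a proof using the device of Zvonkin (1974).

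**Lemma A.1.** *Fix a schedule $\sigma$. If $U_n\to U$ in $\mathcal U$ and $x_n\to x$, then $Q^{U_n,\sigma}_{x_n}\Rightarrow Q^{U,\sigma}_x$.*

*Proof.* Let $0<\eta\le1$, and let $V$ be 2-Lipschitz with $|V|\le2\eta$. Put $f=\partial_iV$ and

$$u(t,\cdot)=\int_t^T H_{v(t,s)}f\,ds,\qquad v(t,s)=\int_t^s\sigma^2.$$

Moving derivatives onto the Gaussian gives

$$|H_vf|\le C\eta v^{-1/2},\qquad |\nabla H_vf|\le C\min(v^{-1/2},\eta v^{-1})\le C\eta^{1/2}v^{-3/4}.$$

Since $\sigma$ is bounded below, $|u|+|\nabla u|\le C\sqrt\eta$.

For mollified $V$ we have $\partial_tu+\frac12\sigma^2\Delta u=-f$. Itô's formula then gives, for every process as in (G),

$$\mathbb E\sup_{t\le T}\Big|\int_0^t\nabla V(z(s))\,ds\Big|\le C\sqrt\eta. \tag{2}$$

The mollification can be removed because $z(s)$ has a density.

Let $U^\eta$ be a mollification of $U$ with $|U^\eta-U|\le\eta$, and let $z_n$ solve (1) for $(U_n,x_n)$. The pairs $(z_n,W)$ are tight. Apply (2) to $U_n-U^\eta$ truncated at $\pm2\eta$. On any fixed ball, the truncation is inactive for large $n$. Hence every weak limit $(z,W)$ satisfies

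$$\mathbb E\Big[1\wedge\sup_{t\le T}\Big|z(t)-x+\int_0^t\nabla U^\eta(z)\,ds-\int_0^t\sigma\,dW\Big|\Big]\le C\sqrt\eta.$$

In the limit, $W$ is a Brownian motion for the joint filtration, and $z-\int\sigma\,dW$ is 1-Lipschitz. So $z(t)$ has a density. Since $\nabla U^\eta\to\nabla U$ almost everywhere, letting $\eta\to0$ shows that $z$ solves (1). Uniqueness in law completes the proof. ∎

## B Proofs for Section 2.3

**Proof of Proposition 2.2.** (i) There are a ball $B(x,2r)$ and a unit vector $e$ such that $e\cdot\nabla U\ge0$ on the ball. Indeed, on the given open set, $\nabla U$ either vanishes identically or is nonzero at some point.

For every schedule, $e\cdot(z-x)$ stopped on leaving this ball is a bounded supermartingale. Let $p$ be the probability that $z(Tt)$ stays within $r/2$ of $x+tre$. Then

$$0\ge pr/2-2r(1-p),$$

so $p\le4/5$. Thus $F^b\notin\mathcal R(U)$ if $b=re$ on the ball.

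(ii) Put $A=T\int_0^1e\cdot\gamma(te)\,dt$. On either success event, the integral of $e\cdot\gamma(z)$ is within $LT\varepsilon$ of $A$. The variable $e\cdot\int_0^T\sigma\,dW$ is symmetric. So it is nonpositive at some successful outcome of the first schedule, and nonnegative at some successful outcome of the second. Hence

$$1-\varepsilon\le A+LT\varepsilon,\qquad -1+\varepsilon\ge A-LT\varepsilon.$$

Subtracting proves the claim.

(iii) Fix $x_0$ and $a>U(x_0)$. Start the process uniformly in a ball $B_0$ around $x_0$ with $\sup_{B_0}U<a$. Fix a larger open ball $B$ and $\varepsilon>0$, and put

$$\pi_s=\varepsilon\exp\{2(a-U)/s^2\}.$$

At constant noise $s$, the measure with density $\pi_s$ is subinvariant. This is classical for smooth potentials, and it passes to $U$ by Lemma A.1 and Fatou's lemma. Choose $s_1$ so that $\pi_s$ dominates the initial density for all $s\le s_1$.

Let $t_T$ be the length of the initial interval on which $\sigma_T>s_1$. We claim that $t_T\to0$. Otherwise, (G) gives small constants $t_0,c>0$ with $P(|z(t_0)-z(0)|>c)\ge1/2$ along a subsequence. Since $t_0/T\to0$, this contradicts tightness of the rescaled paths. By (G) again, the law of $z(t_T)$ tends to the initial law in total variation.

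Let $\rho_t$ be the density of the process killed on leaving $B$, and put

$$I(t)=\int_B(\rho_t-\pi_{\sigma_T(t)})_+.$$

Then $I(t_T)\to0$. By subinvariance, $I$ does not increase while the noise is constant. When the noise drops from $s$ to $s'$, it increases by at most

$$\int_B(\pi_s-\pi_{s'})_+=\int_{B\cap\{U>a\}}(\pi_s-\pi_{s'}).$$

These terms telescope, and $\pi_s\le\varepsilon$ on $\{U>a\}$. Therefore

$$\int_{B\cap\{U>a\}}\rho_T\le I(T)+\int_{B\cap\{U>a\}}\pi_{\sigma_T(T)}\le I(t_T)+\varepsilon|B|.$$

The set of paths that stay in $B$ and end in $\{U>a\}$ is open. Let $T\to\infty$, then $\varepsilon\to0$, then $B\uparrow\mathbb R^d$. We obtain $Q_x(U(\omega(1))>a)=0$ for almost every $x\in B_0$. Lower semicontinuity gives the same at $x_0$. Finally, let $a\downarrow U(x_0)$. ∎

## C Proofs for Section 3.1

**Proof of Proposition 3.1.** Choose $r\in(0,1/4)$ and then $\eta>0$ so that

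$$\kappa_1:=\frac{\kappa}{1-2r}+3\eta\|b\|_\infty<1,\qquad a:=\eta|B_1|(r/2)^{d+1}\le\frac1S.$$

Put

$$h=\frac1{aN},\qquad \lambda=\frac{rh}2,\qquad v=\bar\sigma^2h^{3/2}.$$

Implicit constants below do not depend on $N$.

*Step 1: tilted patches.* For $c\in h\mathbb Z^d$, let $\beta_c$ be the vector in the open unit ball satisfying

$$\beta_c(1-|\beta_c|^2)^{-(d+3)/2}=\eta b(c).$$

Then $|\beta_c|\le\eta\|b\|_\infty<1/3$. On the ball $B(c,h/2)$, define

$$\Pi(y)=c+\frac{(|y-c|-rh)_+}{1-2r}\,\frac{y-c}{|y-c|},\qquad V(y)=U_0(\Pi(y))-\beta_c\cdot(y-\Pi(y)),$$

with $\Pi(c)=c$. Outside these balls, put $V=U_0$.

The map $\Pi$ is $(1-2r)^{-1}$-Lipschitz and fixes the boundary sphere. Hence $V$ is $\kappa_1$-Lipschitz and $V-U_0=O(h)$. On $B(c,rh)$, the function $V$ is affine with gradient $-\beta_c$.

Set

$$E_c=\{y:\ V(c)-\lambda+|y-c|<V(y)\}.$$

The function $|y-c|-V(y)$ increases strictly along rays from $c$. It follows that

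$$E_c=c+\{u:\ |u|<\lambda-\beta_c\cdot u\}\subset B(c,3rh/4),$$

and that the defining inequality is strictly reversed outside $\overline{E_c}$.

Completing the square shows that $E_c$ is an ellipsoid with center $c-\lambda\beta_c/(1-|\beta_c|^2)$. One semiaxis is $\lambda/(1-|\beta_c|^2)$, and the other $d-1$ are $\lambda/(1-|\beta_c|^2)^{1/2}$. Consequently,

$$\int_{E_c}(c-y)\,dy=|B_1|\lambda^{d+1}\beta_c(1-|\beta_c|^2)^{-(d+3)/2}=\frac{h^d}{N}\,b(c). \tag{3}$$

*Step 2: cones.* For $\delta\in\{1,1/2,1/3,\dots\}$, let $\Lambda$ consist of two kinds of points:

- the *deep* points $c\in h\mathbb Z^d$, with $w_c=V(c)-\lambda$;
- the *shallow* points $q\in\delta\mathbb Z^d\setminus\bigcup_c\overline{E_c}$, with $w_q=V(q)$.

Define

$$U(y)=\min_{q\in\Lambda}\{w_q+|y-q|\}.$$

Locally, only finitely many cones compete, since

$$w_q+|y-q|\ge V(y)-\lambda+(1-\kappa_1)|y-q|.$$

The function $U$ is 1-Lipschitz, and $V-\lambda\le U\le V+\sqrt d\,h$. Thus $U_N:=U-U(0)$ converges to $U_0$, however $\delta$ is chosen.

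Distinct points of $\Lambda$ satisfy $|w_q-w_{q'}|<|q-q'|$. For points of the same kind, this follows from $\kappa_1<1$. For a deep $c$ and a shallow $q$, we also use $q\notin\overline{E_c}$. Two cones therefore agree only on a null set, so almost every $y$ has a unique minimizer $q_\delta(y)$.

If $y\in E_c$, only the cone at $c$ lies below $V(y)$, so $q_\delta(y)=c$.

If $y\notin\bigcup_c\overline{E_c}$, the minimum of the deep cones is strictly above $V(y)$. For small $\delta$, the nearest shallow cone has value $V(y)+O(\delta)$. The minimizer is then shallow and satisfies $(1-\kappa_1)|y-q_\delta(y)|=O(\delta)$.

Thus, almost everywhere as $\delta\to0$,

$$q_\delta(y)-y\longrightarrow\mu_*(y):=\sum_c(c-y)\mathbf 1_{E_c}(y). \tag{4}$$

*Step 3: the cold phase.* Suppose that $y$ has a unique minimizer $q$. By the triangle inequality, $q$ is also the unique minimizer at every point of the segment $[y,q]$. Hence $U=w_q+|\cdot-q|$ on a neighborhood of that segment.

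Let $\bar z$ move from $y$ to $q$ at unit speed and then rest. Let $z$ solve (1) from $y$ with constant noise $s$. The cone is convex, and $-\dot{\bar z}$ is a subgradient of it at $\bar z$. Until $z$ leaves the neighborhood, Itô's formula therefore gives

$$|z(t)-\bar z(t)|^2\le s^2td+2s\int_0^t(z-\bar z)\cdot dW.$$

So $z\to\bar z$ uniformly on $[0,h]$ in probability as $s\to0$.

Put $\mu(y)=\mathbb E_y[z(h)-y]$. Since the drift is bounded by one, $|\mu|\le h$. All limiting distances in (4) are less than $h$. Thus $\mu\to\mu_*$ almost everywhere if first $s\to0$ and then $\delta\to0$. By bounded convergence, $H_v\mu\to H_v\mu_*$ locally uniformly. We fix $\delta$ and $s\le\min(h,\bar\sigma)$ such that

$$|H_v\mu(x)-H_v\mu_*(x)|\le h^2\qquad\text{for }|x|\le N. \tag{5}$$

*Step 4: one cycle.* A cycle applies noise $\bar\sigma$ for time $h^{3/2}$ and then noise $s$ for time $h$. Let $\Delta$ be its displacement from a starting point $x$.

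The hot phase has mean displacement at most $h^{3/2}$. By (G), its endpoint is within $O(h^{3/4})$ in total variation of the Gaussian with mean $x$ and covariance $vI$. Hence

$$\mathbb E_x\Delta=H_v\mu(x)+O(h^{3/2}).$$

Let $C_c$ be the cube of side $h$ centered at $c$. In $H_v\mu_*(x)$, replace the Gaussian density by its average on each cube. By the $L^1$ Poincaré inequality and $|\mu_*|\le h$, the error is at most $Ch^2\|\nabla g_v\|_1=O(h^{5/4})$. By (3),

$$H_v\mu_*(x)=\frac1N\sum_c b(c)\int_{C_c}g_v(y-x)\,dy+O(h^{5/4})=\frac{b(x)}N+O(h^{5/4}).$$

Together with (5), this gives the first of the following estimates for $|x|\le N$. The second follows from the bound on the drift and Doob's inequality.

$$\mathbb E_x\Delta=\frac{b(x)}N+O(N^{-5/4}),\qquad \mathbb E_x\sup_{\text{cycle}}|z-x|^2=O(N^{-3/2}). \tag{6}$$

*Step 5: $N$ cycles.* Let $\sigma_N$ consist of $N$ cycles. Its depth is at least $Nh=1/a\ge S$.

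Start from $x_N\to x$, and let $X_k$ be the position after $k$ cycles. Up to the first exit from the ball of radius $N$, (6) gives

$$X_k=x_N+\frac1N\sum_{j<k}b(X_j)+M_k+O(N^{-1/4}).$$

Here $M$ is a martingale, stopped at that exit, with $\mathbb E|M_N|^2=O(N^{-1/2})$. Since $b$ is bounded, the exit probability tends to zero.

Doob's and Gronwall's inequalities show that $X_{\lfloor Nt\rfloor}$ converges uniformly in probability to the integral curve of $b$ from $x$. By (6), the probability that some cycle has oscillation above $\varepsilon$ also tends to zero. Thus $Q^{U_N,\sigma_N}\to F^b$. ∎

## D Proofs for Sections 3.2–3.4

### D.1 The generic set

By separability of $\mathcal Q$, choose a countable set $\mathcal B\subset C_c^\infty$, containing $0$, whose flows are dense among all flows. For $b\in\mathcal B$ and integers $k\ge1$, put

$$\mathcal O_{b,k}=\{U\in\mathcal U:\ D_k(Q^{U,\sigma},F^b)<1/k\text{ for some schedule of depth}\ge k\}.$$

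This set is open by Lemma A.1. It is dense by Proposition 3.1, because $\kappa U\to U$ as $\kappa\uparrow1$.

Let $\mathcal G$ be the intersection of these sets over all $b$, all $k$ and all ceilings $\bar\sigma\in\{1,1/2,\dots\}$. It is a dense $G_\delta$ set. A schedule remains admissible when the ceiling is raised, so its members lie in $\mathcal O_{b,k}$ for every ceiling. From now on, fix $U\in\mathcal G$ and $\bar\sigma>0$.

To *concatenate* path laws is to run them in succession on prescribed consecutive subintervals of $[0,1]$, rescaling time linearly on each.

**Lemma D.1.** *The set $\mathcal R(U)$ is closed under concatenation. It contains $Q^{U,\sigma}$ for every schedule $\sigma$. It also contains the law of $\dot X=b(t,X)$ for every smooth, compactly supported $b$.*

*Proof.* Approximating schedules are available at every large depth, so we can concatenate them in any prescribed proportions. The first claim follows from the Markov property and (C).

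Next, $F^0\in\mathcal R(U)$. Given $T$, take the schedule provided by $\mathcal O_{0,\lceil T\rceil}$ and truncate it at time $T$. Truncation cannot increase the distance from a constant path. We call these schedules *pauses*.

Now let $\sigma$ have depth $S$, and cut it into $n$ pieces of equal length. For $T>S$, follow each piece by a pause of depth $(T-S)/n$, and call the result $\sigma_T$. By (C), the $2n$ segments converge jointly to the $n$ pieces of the original process, separated by constant paths. Hence

$$\limsup_{T\to\infty}D_R(Q^{U,\sigma_T},Q^{U,\sigma})\le\sup_{|x|\le R}\int\Big(1\wedge\sup_{|t-t'|\le1/n}|\omega(t)-\omega(t')|\Big)\,dQ_x^{U,\sigma}.$$

The right side tends to zero as $n\to\infty$. This proves the second claim.

Every flow $F^b$ is a limit of laws $Q^{U,\sigma}$, so it belongs to the closed set $\mathcal R(U)$. Finally, concatenations of the flows of $b(j/n,\cdot)/n$, for $0\le j<n$, converge to the time-dependent flow. ∎

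A *burst* is the law $Q^{U,\sigma}$ for $\sigma\equiv\bar\sigma$ and a small depth $s$. It belongs to $\mathcal R(U)$. By (G), as $s\to0$, its paths become uniformly close to constant in probability. Moreover, its endpoint approaches in total variation the Gaussian with mean $x$ and covariance $vI$, where $v=\bar\sigma^2s$. Both statements are uniform in $x$.

### D.2 Dimension at least two

We use a burst to draw a random label, and then carry each label along its own path. Approximating a random flow by thin deterministic tubes is in the spirit of Shnirelman (1994).

**Proof of Theorem 3.2(ii).** Fix $Q\in\mathcal Q$, $R>0$ and a small $\varepsilon>0$. Since $\mathcal R(U)$ is closed, it suffices to find a member of it within $O(\varepsilon)$ of $Q$ in $D_R$.

*Step 1: finitely many paths.* The laws of $\omega-x$ under $Q_x$, for $|x|\le R$, are tight. Choose a compact set carrying mass at least $1-\varepsilon$ for all of them. Cover it by $\varepsilon$-balls around smooth paths $\zeta_1,\dots,\zeta_J$ that vanish on a common interval $[0,2\theta]$, with $0<\theta<1/2$.

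Take a continuous partition of unity $(\chi_j)$ on $\mathcal X$ that is subordinate to these balls on the compact set. Put $p_j(x)=\int\chi_j(\omega-x)\,dQ_x$. The functions $p_j$ are continuous and sum to one, and

$$\mathcal W\Big(Q_x,\sum_jp_j(x)\delta_{x+\zeta_j}\Big)\le2\varepsilon\qquad(|x|\le R). \tag{7}$$

*Step 2: labels.* Choose a burst so short that:

- it stays within $\varepsilon$ of its start with probability at least $1-\varepsilon$;
- its endpoint is within $\varepsilon$ of the Gaussian in total variation;
- $\sum_j|H_vp_j(x)-p_j(x)|\le\varepsilon$ for $|x|\le R$.

Partition space into cubes $C_c$ of side $h$. Give them independent labels $j(c)$ with distributions $(p_j(c))_j$, and let $A_j$ be the union of the cubes labeled $j$.

For fixed $x$, the mean of $H_v\mathbf 1_{A_j}(x)$ tends to $H_vp_j(x)$ as $h\to0$. Its variance is at most $h^d\|g_v\|_\infty$. These functions of $x$ have a Lipschitz constant that depends neither on $h$ nor on the labels. Chebyshev's inequality on a finite net therefore gives some $h\le\varepsilon/\sqrt d$ and a deterministic labeling with

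$$\sum_j|H_v\mathbf 1_{A_j}(x)-p_j(x)|\le2\varepsilon\qquad(|x|\le R). \tag{8}$$

From now on, keep only the finitely many cubes that meet $B(0,R+1)$.

*Step 3: disjoint trajectories.* For $2\theta\le t\le1$, put

$$y_c(t)=c+\zeta_{j(c)}(t)+(t-2\theta)e_c,\qquad |e_c|\le\varepsilon.$$

These paths start at distinct points. A later collision between $y_c$ and $y_{c'}$ requires $e_c-e_{c'}$ to lie on a given smooth curve, which is a null set because $d\ge2$. So we can choose the vectors $e_c$ to avoid all collisions. Then choose $r\le\varepsilon$ such that the paths stay more than $4r$ apart.

Let $\chi$ be a smooth cutoff, equal to one on the unit ball and supported in the ball of radius two. The field

$$b(t,y)=\sum_c\chi\big((y-y_c(t))/r\big)\,\dot y_c(t)$$

translates each ball $B(c,r)$ along $y_c$.

*Step 4: assembly.* Choose smaller concentric cubes $C'_c\subset\operatorname{int}C_c$ such that the discarded margins have Gaussian mass at most $\varepsilon$ for every $|x|\le R$. In each $C_c$, take a large multiple of the field $c-y$, cut off smoothly between $C'_c$ and $\partial C_c$. Its flow preserves $C_c$ and maps $C'_c$ into $B(c,r)$.

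Run the burst on $[0,\theta]$, this contraction on $[\theta,2\theta]$, and the flow of $b$ on $[2\theta,1]$. The resulting law lies in $\mathcal R(U)$ by Lemma D.1.

Except with probability $O(\varepsilon)$, the burst stays near $x$ and ends in some $C'_c$. The entire path is then within $O(\varepsilon)$ of $x+\zeta_{j(c)}$. Equations (7) and (8) complete the proof. ∎

### D.3 Dimension one

Trajectories can no longer avoid each other, so we inject randomness repeatedly. Below, *bidiagonal* means upper or lower bidiagonal.

**Lemma D.2.** *Let $d=1$, and let $x_1<\dots<x_n$ have spacing $\delta$. Let $P_1,\dots,P_m$ be bidiagonal stochastic matrices on this grid, and let $\varepsilon>0$. There is $Q\in\mathcal R(U)$ with the following property. For every $x\in[x_1,x_n]$, a path $\omega\sim Q_x$ can be coupled with a Markov chain $(Y_k)$ that has these successive transition matrices and a possibly random start satisfying $|Y_0-x|\le4\delta$, so that*

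$$P\Big(\sup_{t\le1}|\omega(t)-Y_{\lfloor mt\rfloor}|>6\delta\Big)\le\varepsilon.$$

*Proof.* We first implement one upper bidiagonal matrix $P$; the lower case is symmetric. Fix a tolerance $\varepsilon'>0$ and an exit radius $0<r'<\delta/4$.

Put $p_i=P_{i,i+1}$, with $p_n=0$. Choose real numbers $a_i$ whose standard Gaussian upper tail probabilities are within $\varepsilon'$ of $p_i$. Take a short burst and set

$$t_0=x_1-\delta,\qquad t_i=x_i+a_i\sqrt v\quad(1\le i\le n).$$

For small $v$, we have $|t_i-x_i|\le\delta/4$.

Choose $\alpha>0$ so small that the intervals $(t_i-\alpha,t_i+\alpha)$ have disjoint closures and total Gaussian mass at most $\varepsilon'$, whatever the mean. There is a smooth increasing diffeomorphism $\psi$, equal to the identity outside a compact set, such that

$$\psi([t_{i-1}+\alpha,t_i-\alpha])\subset(x_i-r',x_i+r')\qquad(1\le i\le n).$$

The maps $(1-t)\,\mathrm{id}+t\psi$ form the flow of a smooth, compactly supported, time-dependent field. So the burst followed by this flow belongs to $\mathcal R(U)$. If the burst is short enough, this step has two properties.

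- From any $x\in[x_1,x_n]$, with probability $1-O(\varepsilon')$, the path stays within $3\delta$ of $x$ and ends within $r'$ of a grid point.
- There is an entrance radius $r>0$ such that the same holds whenever $|x-x_i|\le r$, and the law of that grid point is then within $O(\varepsilon')$ of $P_{i,\cdot}$. It suffices to take $r\le\varepsilon'\sqrt v$.

Construct such steps for $P_m,\dots,P_1$ and $P_0=I$, in this order. Each time, take the exit radius smaller than the entrance radius of the step that will follow. Concatenate them, beginning with $P_0$, in $m+1$ equal time slots.

The first step selects $Y_0$; if it fails, take the grid point nearest to $x$. Couple each later step with the corresponding transition. The total failure probability is $O((m+1)\varepsilon')$. On success, the stated bound holds because the chain moves by at most $\delta$ per step. ∎

**Proof of Theorem 3.2(i).** Each $Q^{U,\sigma}$ lies in $\overline{\mathcal N}$. To see this, first mollify $U$ using Lemma A.1, and then approximate $\sigma$ in $L^2$ by continuous functions. Hence $\mathcal R(U)\subset\overline{\mathcal N}$. For $d\ge2$, the reverse inclusion follows from part (ii).

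Let $d=1$, and take an SDE in $\mathcal N$ with coefficients $f,g$. For $\delta=1/k$, use the grid $\delta\mathbb Z\cap[-\delta^{-1/4},\delta^{-1/4}]$. In each time step of length $\delta^3$, first move one site up with probability $p$, and then move one site down with probability $q$, where

$$p=\tfrac12\delta g^2+\delta^2f_+,\qquad q=\tfrac12\delta g^2+\delta^2f_-.$$

These are evaluated at the current site and at the starting time of the step. Moves off the grid are suppressed. By linear growth, $p,q<1$ for small $\delta$.

Both half-steps are bidiagonal. Locally uniformly, their combined increment $\Delta$ satisfies

$$\mathbb E\Delta=\delta^3f+O(\delta^4),\qquad \mathbb E\Delta^2=\delta^3g^2+O(\delta^4),\qquad |\Delta|\le\delta.$$

We use the diffusion approximation theorem (Stroock & Varadhan, 1979, Section 11.2). If the jumps of a sequence of chains tend to zero, their rescaled first and second moments converge locally uniformly to continuous coefficients, and the limiting martingale problem is well posed, then the interpolated chains converge weakly along every convergent sequence of starting points.

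Applied to the space-time chain, this gives convergence to the SDE, uniformly for starting points in compact sets. Lemma D.2 and the closedness of $\mathcal R(U)$ complete the proof. ∎

**Proof of Theorem 3.3.** For $d\ge2$, apply Theorem 3.2(ii) to the paths $x+t(Y-x)$ with $Y\sim K(x,\cdot)$.

Let $d=1$. On each interval of constant noise, the transition kernel is totally nonnegative by the Karlin–McGregor theorem. The Cauchy–Binet formula preserves this property under composition. It passes to weak limits for intervals whose endpoints are not atoms, and then to all ordered intervals by approximation. This proves necessity.

Conversely, let $K$ be totally nonnegative, and fix $R,\varepsilon>0$. Take a finite grid $x_1<\dots<x_n$ of spacing $\delta$ covering $[-R,R]$. Partition $\mathbb R$ into its nearest-point intervals $I_j$. The matrix $P_{ij}=K(x_i,I_j)$ is stochastic, and all its minors are nonnegative. By continuity and tightness, a sufficiently fine and wide grid satisfies

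$$\mathcal W\Big(K(x,\cdot),\sum_jP_{ij}\delta_{x_j}\Big)\le\varepsilon\qquad\text{if }|x|\le R\text{ and }|x-x_i|\le4\delta.$$

We use two classical results (Whitney, 1952; Loewner, 1955). A square matrix with nonnegative minors is a limit of matrices with positive minors. Each matrix $M$ of the latter kind is a product $B_1\cdots B_m$ of nonnegative bidiagonal matrices with positive diagonals.

Put $u_k=B_{k+1}\cdots B_m\mathbf 1$, with $u_m=\mathbf 1$. The matrices

$$P_k=\operatorname{diag}(u_{k-1})^{-1}B_k\operatorname{diag}(u_k)$$

are stochastic and bidiagonal. Their product is $\operatorname{diag}(M\mathbf 1)^{-1}M$, which tends to $P$ as $M\to P$.

Lemma D.2 now gives a member of $\mathcal R(U)$ whose terminal kernel is within $O(\varepsilon+\delta)$ of $K$ on $[-R,R]$. A diagonal argument shows that $K$ is attainable. ∎

### D.4 Finite networks

**Proof of Corollary 3.4.** Choose an $\varepsilon/4$-net $Q^1,\dots,Q^J$ of $\mathcal K$ for $D_R$. By Theorem 3.2, there are schedules $\sigma_1,\dots,\sigma_J$ of one common depth $T$ with $D_R(Q^{U,\sigma_j},Q^j)<\varepsilon/4$.

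By Lemma A.1, we may replace $U$ by a mollification $\widetilde U$ at a further cost below $\varepsilon/4$. Its gradient is bounded and Lipschitz.

One-hidden-layer networks with a smooth nonpolynomial activation are dense in $C^1$ on compact sets (Pinkus, 1999, Theorem 4.1). Apply this to $\widetilde U$ with the activation $\log\cosh$, and add $m|z|^2/2$ with $m>0$ small. The negative gradient has the stated form. It approximates $-\nabla\widetilde U$ as closely as we wish on any prescribed ball.

Each $\sigma_j$ is an $L^2$ limit of continuous functions with values in $(0,\bar\sigma)$, and hence of tanh networks with values in that interval.

Choose the ball so large that the $J$ processes with potential $\widetilde U$ stay at distance at least one from its boundary with high probability, uniformly for $|x|\le R$. Couple each with its network approximation through the same Brownian motion. Doob's and Gronwall's inequalities, used up to the exit time with the Lipschitz constant of $\nabla\widetilde U$, make the additional error smaller than $\varepsilon/4$. ∎
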